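# Uniform consistency of delta sequence density estimators for functional data: a majorizing measure criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimation on a compact subset of a separable Banach space by nonnegative delta sequences with a prescribed bound and modulus of continuity. We give a majorizing measure condition under which all such estimators of a continuous density are uniformly strongly consistent. If the dominating measure has no atoms and the density is positive on the set, the condition is also necessary. In that case we also determine which rates of larger order than the pointwise bound hold for the stochastic error of all such estimators with shrinking supports.

*Key words and phrases.* Density estimation, functional data, delta sequences, uniform strong consistency, majorizing measures.

## 1 Introduction

When the observations are curves, a density is a Radon–Nikodym derivative with respect to a reference measure on a function space, such as the Wiener measure. Kernel estimators of such densities were studied by Dabo-Niang (2004) and Dabo-Niang, Ferraty and Vieu (2006). Prakasa Rao (2010) treated the wider class of estimators
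$$f_n(x)=\frac1n\sum_{i=1}^n\delta_n(x,X_i),$$
where $\delta_n$ is a nonnegative delta sequence that is bounded by a number $s_n$ and is Hölder continuous in $x$. He proved uniform strong consistency on a compact set $C$, and obtained a rate when the supports of the functions $\delta_n(x,\cdot)$ shrink. Both results assume that $C$ is covered by polynomially many balls of suitably small radius. This forces $C$ to have finite box dimension (see Remarks 1).

The method was carried over to regression by Ouassou and Rachdi (2012) and to conditional $U$-statistics by Bouzebda, Nezzal and Zari (2023). For kernel estimators, Ferraty, Laksaci, Tadj and Vieu (2010) replaced polynomial covering by a bound on the Kolmogorov entropy of $C$ at the scale $(\log n)/n$. These works give sufficient conditions. Minimax questions under integrated or pointwise loss, which we do not consider, are studied in Meister (2016) and Delaigle and Meister (2019).

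We determine exactly what has to be assumed about $C$. Let $\omega_n$ be the prescribed modulus of continuity, and let $B_n(x,r)$ be the closed ball of radius $r$ for the metric $\min\{s_n,\omega_n(\|x-x'\|)\}$. Consider the condition
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \inf_\nu\ \sup_{x\in C}\ \frac1n\int_K^{s_n}\log\frac1{\nu(B_n(x,r))}\,dr=0,\tag{H}$$
where $\nu$ ranges over the probability measures on $C$. We keep conditions (G1)–(G5) of Prakasa Rao (2010) and drop his covering assumptions.

Theorem 1 shows that (H) makes every such estimator uniformly strongly consistent. If the reference measure has no atoms and the density is positive on $C$, then (H) is also necessary for this. Under the same two assumptions, Theorem 2 characterizes the rates of larger order than $(s_n/n)^{1/2}$ that hold for the stochastic error of all delta sequences with shrinking supports. We compute the answer for sets with power-type entropy, apart from critical exponents. We also show that no condition on covering numbers can be equivalent to (H). The converse statements concern the whole class of delta sequences with given $s_n$ and $\omega_n$; a particular member of the class may do better.

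Majorizing measures are due to Fernique (1975) and Talagrand (1987). Our Lemma 2 is a truncated form of Talagrand's greedy partitioning argument. The usual chaining bound for empirical processes involves both the $L^2$ distance and the supremum distance [cf. Talagrand (2014), Dirksen (2015)]. Our upper bound chains through averages over balls, as in Fernique's method and in the spirit of Audibert and Bousquet (2007). The chain is made monotone, as in bracketing arguments [cf. Ossiander (1987)], so that the integrals of its links add up to a bounded quantity. The interplay between $L^1$ constraints and chaining in the supremum distance is also a theme of Talagrand (2014). The converse rests on a construction of delta sequences which attain the resulting bound on an arbitrary compact set.

## 2 Preliminaries

Let $E$ be a separable Banach space, with closed balls $B(x,\gamma)$. Let $\mu$ be a Borel measure on $E$ giving positive finite mass to every ball of positive finite radius. The observations $X_1,X_2,\dots$ are independent with law $P=f\mu$, and $P_n$ is the empirical measure of the first $n$ of them. We write $Pg=\int g\,dP$. Fix a nonempty compact set $C\subset E$. The following condition is assumed throughout. It holds for every continuous $f$.

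**(G1)** For each $\varepsilon>0$ there is $\gamma>0$ such that $|f(y)-f(x)|\le\varepsilon$ whenever $x\in C$ and $y\in B(x,\gamma)$.

Put $M=\max\{1,\max_Cf\}$ and $f_0=\min\{1,\min_Cf\}$.

We also fix positive numbers $s_n\to\infty$ with $s_n\log n/n\to0$, and continuous, concave, nondecreasing functions $\omega_n$ on $[0,\infty)$ with $\omega_n(0)=0$ and $0<\omega_n(1)\to\infty$.

**Definition.** Nonnegative Borel functions $\delta_n$ on $E\times E$ form a *delta sequence* (of type $(s_n,\omega_n)$) if

**(G2)** $\sup_{x\in C}\big|\int_{B(x,\gamma)}\delta_n(x,y)\mu(dy)-1\big|\to0$ for $0<\gamma\le\infty$;

**(G3)** $\delta_n\le s_n$ on $C\times E$;

**(G4)** $|\delta_n(x,y)-\delta_n(x',y)|\le\omega_n(\|x-x'\|)$ for all $x,x',y\in E$;

**(G5)** $\sup\{\delta_n(x,y)\|y-x\|:x\in C,\ \|y-x\|>\gamma\}\to0$ for each $\gamma>0$.

The *support radius* of $\delta_n$ is $D_n=\sup\{\|y-x\|:x\in C,\ \delta_n(x,y)>0\}$, with $\sup\emptyset=0$. The sequence is *localized* if $D_n\to0$.

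The stochastic error of $f_n$ is
$$Z_n=\sup_{x\in C}|f_n(x)-\mathbb Ef_n(x)|.$$
By (G4), such suprema may be taken over a countable dense set.

The function $d_n(x,x')=\min\{s_n,\omega_n(\|x-x'\|)\}$ is a metric which induces the norm topology. By concavity,
$$d_n(x,x')\ge\min\{s_n,\omega_n(1)\}\min\{1,\|x-x'\|\}.\tag{2.1}$$
For a nonempty compact set $T$ and a probability measure $\nu$ on $T$, let
$$u_\nu(x,r)=\log\frac1{\nu\{t:d_n(x,t)\le r\}}.$$
For a nondecreasing concave function $\psi$ with $\psi(0)=0$, extended to $\infty$ by its limit, put
$$\Gamma(T;\psi,a,b)=\inf_\nu\sup_{x\in T}\int_a^b\psi(u_\nu(x,r))\,dr.$$
Every such $\psi$ is subadditive. We use two choices, which depend on $n$:
$$\psi_0(u)=\frac un,\qquad \psi_K(u)=\min\Big\{\frac1K,\sqrt{\frac u{nK}}\Big\}\quad(K\ge1).$$
For fixed $K\ge1$, and $n$ so large that $K<s_n\le n$, define
$$I_n(K)=\Gamma(C;\psi_0,K,s_n),\qquad J_n(K)=\Gamma(C;\psi_K,0,K),\qquad R_n(K)=\sqrt{I_n(K)}+J_n(K).$$
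The quantity $I_n(K)$ is finite and nonincreasing in $K$, and (H) reads $\lim_K\limsup_nI_n(K)=0$.

The letters $c,c_1,c_2$ denote positive universal constants, and $c$ may change from line to line. Constants in $O(\cdot)$ may depend on anything except $n$.

We use Talagrand's concentration inequality in the following form [Massart (2000), Theorem 3]. Let $Z=\sup_g|(P_n-P)g|$, where $g$ ranges over a countable class of functions with values in $[0,s]$ and variance at most $\sigma^2$. Then, for $t>0$,
$$\mathbb P\Big[|Z-\mathbb EZ|>\tfrac12\mathbb EZ+c\Big(\sigma\sqrt{t/n}+st/n\Big)\Big]\le2e^{-t}.\tag{2.2}$$

**Lemma 1.** *Let $g_n\ge0$ be Borel functions satisfying (G3) and (G4), with support radii tending to zero and with $\sup_{x\in C}\int g_n(x,y)\mu(dy)\le2$ for large $n$. Then, for every fixed $K\ge1$,*
$$\mathbb E\sup_{x\in C}|(P_n-P)g_n(x,\cdot)|\le c_1\sqrt M\,\{R_n(K)+I_n(K)\}+O\big(\sqrt{s_n/n}\big).$$

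**Proof.** We take $n$ large and write $s,d,I,J$ for $s_n,d_n,I_n(K),J_n(K)$.

*Step 1: reduction to small supports.* The set $F=\{y:P\{y\}\ge1/K\}$ is finite, and $g_n(x,y)\le2/\mu\{y\}$ for $x\in C$ and $y\in F$. Hence $F$ contributes $O(n^{-1/2})$ to the expected supremum. It remains to treat $g_x=g_n(x,\cdot)1_{E\setminus F}$.

Each $z\in C$ has a radius $\gamma_z>0$ with $P(B(z,2\gamma_z)\setminus F)\le1/K$. Finitely many of the balls $B(z,\gamma_z)$ cover $C$. Thus there are sets $U_1,\dots,U_N$, independent of $n$, such that $P(U_i)\le1/K$ and, for large $n$, each $g_x$ vanishes outside one of them. Put
$$Y=1+K\max_i|P_n(U_i)-P(U_i)|.$$
For large $n$ we have $\mathbb EY\le2$ and, by (G1), $Pg_x\le4M$ for all $x\in C$.

*Step 2: a monotone chain.* Let $\nu$ be the average of three probability measures on $C$: one within $s/n$ of the infimum defining $I$, one within $\sqrt{s/n}$ of the infimum defining $J$, and one with full support. With $u=u_\nu$ we have, for every $x\in C$,
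$$\frac1n\int_K^su(x,r)\,dr\le I+\frac{3s}n,\qquad\int_0^K\psi_K(u(x,r)+1)\,dr\le J+3\sqrt{\frac sn}.\tag{2.3}$$
For $j\in\mathbb Z$ let $r_j=2^jK$, and let $\nu_{x,j}$ be $\nu$ conditioned on $\{t:d(x,t)\le r_j\}$. Define
$$G_{x,j}=\int(g_t-3r_j)_+\,\nu_{x,j}(dt),\qquad H_{x,j}=G_{x,j}-G_{x,j+1}.$$
Since $|g_t-g_x|\le d(t,x)$, we have $0\le g_x-G_{x,j}\le4r_j$. Also $G_{x,j}=0$ if $r_j\ge s$.

The function $H_{x,j}$ is the average, under $\nu_{x,j}\otimes\nu_{x,j+1}$, of
$$h_{t,t'}=(g_t-3r_j)_+-(g_{t'}-6r_j)_+.$$
The pairs involved satisfy $d(t,t')\le3r_j$, and for all such pairs $0\le h_{t,t'}\le6r_j$. Consequently
$$g_x=\sum_{j:\,r_j<s}H_{x,j},\qquad0\le H_{x,j}\le\min\{6r_j,g_x\},\qquad\sum_jPH_{x,j}\le4M,\tag{2.4}$$
and the first series converges uniformly.

*Step 3: one link.* For $0<\theta\le1$ put
$$\Phi(t,t')=\frac n{6r_j}\big\{\theta|(P_n-P)h_{t,t'}|-\theta^2Ph_{t,t'}\big\},\qquad W_j(\theta)=\iint_{d(t,t')\le3r_j}e^{\Phi}\,d\nu\,d\nu.$$
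The inequalities $e^z\le1+z+z^2$ for $|z|\le1$ and $Ph_{t,t'}^2\le6r_jPh_{t,t'}$ give $\mathbb Ee^{\Phi}\le2$. Hence $\mathbb EW_j(\theta)\le2$.

By Jensen's inequality, the average of $\Phi$ under $\nu_{x,j}\otimes\nu_{x,j+1}$ is at most $\log W_j(\theta)+2u(x,r_j)$. Therefore, simultaneously for all $x\in C$,
$$|(P_n-P)H_{x,j}|\le\theta PH_{x,j}+\frac{6r_j}{n\theta}\{2u(x,r_j)+\log W_j(\theta)\}.\tag{2.5}$$

*Step 4: the links with $j\ge1$.* We use the same $\theta$ for all these links. Note that $r_ju(x,r_j)\le2\int_{r_{j-1}}^{r_j}u(x,r)dr$, that $\sum_{r_j<s}r_j\le2s$, and that $\log W\le W$. By (2.3)–(2.5),
$$\mathbb E\sup_x\sum_{j\ge1,\ r_j<s}|(P_n-P)H_{x,j}|\le4M\theta+\frac{96}\theta\Big(I+\frac sn\Big).$$
For $\theta=\min\{1,\sqrt{(I+s/n)/M}\}$ the right side is at most $c\sqrt M(\sqrt I+I+\sqrt{s/n})$.

*Step 5: the links with $j\le0$.* Put $W_j^*=\sum_{1\le k\le n/K}e^{-k}W_j(\sqrt{kK/n})$, so that $\mathbb EW_j^*\le2$. Given $x$ and $j$, let $k=\lfloor u(x,r_j)\rfloor+1$.

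If $k\le n/K$, apply (2.5) with $\theta=\sqrt{kK/n}$, using $PH_{x,j}\le6r_j/K$ and $\log W_j(\theta)\le k+W_j^*$. If $k>n/K$, then $\psi_K(k)=1/K$, and Step 1 and (2.4) give $|(P_n-P)H_{x,j}|\le6r_jY/K$. In both cases
$$|(P_n-P)H_{x,j}|\le24\,Yr_j\psi_K(u(x,r_j)+1)+\frac{6r_jW_j^*}{\sqrt{nK}}.$$
Sum over $j\le0$, compare the sum with an integral as in Step 4, and use (2.3). The expected supremum of the sum is at most $c(J+\sqrt{s/n})$. Together with Step 4 this proves the lemma. ∎

For the converse we need trees. A *separated tree* in $T$ is a finite rooted tree, with all its leaves at the same depth, carrying the following data. There are positive radii $\varrho_1,\varrho_2,\dots$, one for each depth, with $\varrho_{i+1}\le\varrho_i/4$. Each node $v$ other than the root has a point $x_v\in T$. We require that:

- each internal node $w$ has $2^{k_w}$ children, for some integer $k_w\ge0$;
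- distinct siblings $v,v'$ of depth $i$ satisfy $d_n(x_v,x_{v'})>4\varrho_i$;
- if $w$ has depth $i\ge1$, each child $v$ of $w$ satisfies $d_n(x_v,x_w)\le\varrho_i/2$.

For an internal node $w$ of depth $i\ge0$ we write $r_w=\varrho_{i+1}$. A sum along a *branch* runs over the internal nodes of a path from the root to a leaf.

**Lemma 2.** *Let $T$ and $\psi$ be as above and let $0<a<b$. There are $\tau\ge0$ and a separated tree in $T$, with radii in $[a/256,b/16]$, such that $\sum r_w\psi(k_w)\ge\tau$ along every branch and*
$$\Gamma(T;\psi,a,b)\le512\,\tau+26\,b\,\psi(1).$$

**Proof.** All distances refer to $d_n$. Put $e_j=16^{-j}b$ and let $h$ be the least integer $\ge2$ with $8e_h\le a$. Then $e_h\ge a/256$. Set $F_h=F_{h-1}=0$ on $T$. For $j=h-2,\dots,-1$ define
$$F_j(x)=\max\big\{e_{j+2}\psi(k)+\min_iF_{j+2}(x_i)\big\}.$$
The maximum is over $k\ge0$ and families of $2^k$ points $x_i\in T$ with mutual distances greater than $4e_{j+2}$. When $j\ge1$, we also require the points to lie within $e_j/2$ of $x$.

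By compactness $k$ is bounded, so each $F_j$ takes finitely many values. The functions $F_{-1}$ and $F_0$ are constants; let $\tau$ be the larger one. Following maximizing families through the recursion gives a separated tree, with radii $e_1,e_3,\dots$ or $e_2,e_4,\dots$, whose branch sums are all at least $\tau$.

We next build nested partitions $\mathcal A_0=\{T\},\mathcal A_1,\dots,\mathcal A_h$. To split $A\in\mathcal A_{j-1}$, choose successively a point $t_\ell$ maximizing $F_j$ on the part of $A$ not yet removed, and remove the set $A_\ell$ of remaining points within $4e_j$ of $t_\ell$. This stops after finitely many steps, and the cells have diameter at most $8e_j$. For $x\in A_\ell$ put $k_j(x)=\lfloor\log_2\ell\rfloor$.

For such an $x$, the points $t_1,\dots,t_\ell$ are more than $4e_j$ apart and satisfy $F_j(t_i)\ge F_j(x)$. If $j\ge3$, they lie within $8e_{j-1}=e_{j-2}/2$ of $x$. Hence $F_{j-2}(x)\ge e_j\psi(k_j(x))+F_j(x)$. Summing over $j$ gives
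$$\sum_{j=1}^he_j\psi(k_j(x))\le2\tau.\tag{2.6}$$

Give $T$ mass one, and divide the mass of each cell $A$ among its parts $A_\ell$ in proportion to $\ell^{-2}$. Place the mass of each final cell at one of its points, and call the resulting measure $\nu$. The part $A_\ell$ receives a fraction at least $1/(2\ell^2)$, so
$$u_\nu(x,r)\le\sum_{i\le j}(2k_i(x)+3)\qquad\text{for }r\ge8e_j.$$
The intervals $[8e_j,8e_{j-1}]$, $1\le j\le h$, cover $[a,b]$ and have length $120e_j$. By subadditivity,
$$\int_a^b\psi(u_\nu(x,r))\,dr\le120\sum_{j=1}^he_j\sum_{i\le j}\{2\psi(k_i(x))+3\psi(1)\}\le128\sum_{i=1}^he_i\{2\psi(k_i(x))+3\psi(1)\}.$$
Now apply (2.6) and $\sum_{i\ge1}e_i=b/15$. ∎

**Lemma 3.** *Suppose that $\mu$ has no atoms and $f_0>0$. For every sufficiently small $\gamma>0$ there is $K_\gamma$ with the following property. For each fixed $K\ge K_\gamma$ and all large $n$, there is a Borel function $\delta\ge0$ which satisfies (G3) and (G4) at the index $n$, has support radius at most $4\gamma$, satisfies $\int\delta(x,y)\mu(dy)=1$ for $x\in C$, and obeys*
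$$\mathbb E\sup_{x\in C}|(P_n-P)\delta(x,\cdot)|\ge cf_0\min\{1,R_n(K)\}-O\big(\sqrt{s_n/n}\big).$$

**Proof.** Write $s=s_n$ and $d=d_n$.

*Step 1: localization.* Cover $C$ by balls $U_i=B(z_i,\gamma)$, $1\le i\le N$, with $z_i\in C$. For small $\gamma$ we have $f\ge f_0/2$ on these balls. Define
$$\chi_i(x)=\frac{(2\gamma-\|x-z_i\|)_+}{\max\{\gamma,\sum_l(2\gamma-\|x-z_l\|)_+\}},\qquad\kappa(x,y)=\sum_{i=1}^N\chi_i(x)\frac{1_{U_i}(y)}{\mu(U_i)}.$$
The kernel $\kappa$ has support radius at most $3\gamma$, and has $\mu$-integral one for $x\in C$. For some constant $b_\gamma$,
$$\kappa\le b_\gamma,\qquad|\kappa(x,y)-\kappa(x',y)|\le b_\gamma\min\{1,\|x-x'\|\}.\tag{2.7}$$
Since $\kappa$ involves only $N$ fixed sets,
$$\mathbb E\sup_x|(P_n-P)\kappa(x,\cdot)|=O(n^{-1/2}).\tag{2.8}$$
Put $K_\gamma=256\max\{b_\gamma,1/\min_iP(U_i)\}$.

Let $R^{(i)}$ be $R_n(K)$ computed for $C\cap U_i$ in place of $C$. Averaging $N$ measures increases each function $u_\nu$ by at most $\log N$. Hence
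$$R_n(K)\le2\max_iR^{(i)}+2\sqrt{s\log N/n}.\tag{2.9}$$
Fix an index $i$ attaining the maximum and let $T=C\cap U_i$. Since $P$ has no atoms, we can choose a Borel set $V\subset U_i$ with $P(V)=256/K$.

*Step 2: a weighted tree.* We claim that there is a separated tree in $T$, with radii at most $s/16$, and numbers $p_w\in[0,256/K]$ vanishing when $k_w=0$, such that along every branch
$$\sum r_wp_w\le1,\qquad\sum r_w\min\Big\{p_w,\sqrt{\frac{p_wk_w}n}\Big\}\ge c\min\{1,R_n(K)\}-O\Big(\sqrt{\frac sn}\Big).\tag{2.10}$$
We construct two candidates.

First apply Lemma 2 with $(\psi,a,b)=(\psi_0,K,s)$, so that $\Gamma(T;\psi_0,K,s)\le512\tau+26s/n$. Let $\tau'=\min\{\tau,1\}$. If $\tau'=0$, take all $p_w=0$. Otherwise define, from the root downwards,
$$p_w=\min\Big\{\frac{k_w}{n\tau'},\ \frac1{r_w}\Big(1-\sum_{w'\prec w}r_{w'}p_{w'}\Big)\Big\},$$
where $w'\prec w$ means that $w'$ is a strict ancestor of $w$. Then $p_w\le1/r_w\le256/K$. Along every branch $\sum r_wk_w/(n\tau')\ge1$, and therefore $\sum r_wp_w=1$. Since $k_w/n\ge\tau'p_w$, the second sum in (2.10) is at least $\sqrt{\tau'}$.

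Next apply Lemma 2 with $(\psi,a,b)=(\psi_K,K/n,K)$, obtaining another tree and a number $\tau''$. Since $\psi_K\le1/K$,
$$\Gamma(T;\psi_K,0,K)\le\frac1n+512\tau''+26\sqrt{K/n}.$$
Take $p_w=1/K$ when $k_w\ge1$ and $p_w=0$ otherwise. The first sum in (2.10) is at most one, and the second equals $\sum r_w\psi_K(k_w)\ge\tau''$.

By (2.9), the better of the two candidates satisfies (2.10).

*Step 3: a function built on the tree.* For each $w$ with $p_w>0$, choose disjoint Borel sets $V_{w,1},\dots,V_{w,k_w}\subset V$, each of probability $p_w/k_w$, and let $V_w$ be their union. All these sets generate a finite algebra $\mathcal G$. By dividing each cell of $\mathcal G$ into parts of equal probability, we obtain Borel functions $\epsilon_w:E\to\{-1,1\}$ which, under $P$, are independent symmetric signs, independent of $\mathcal G$.

Label the children of $w$ by the vectors $\sigma\in\{-1,1\}^{k_w}$. To the child $v$ with label $\sigma$ assign the set
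$$S_v=\bigcup_{l=1}^{k_w}\{y\in V_{w,l}:\epsilon_w(y)=\sigma_l\},\qquad P(S_v)=p_w/2.$$
If $p_w=0$, put $S_v=\emptyset$ for all children $v$ of $w$. For $v$ of depth $i\ge1$ let $\phi_v(x)=\min\{\varrho_i,(2\varrho_i-d(x,x_v))_+\}$, and define
$$g(x,y)=\sum_v\phi_v(x)1_{S_v}(y),\qquad x,y\in E.$$

The sets $\{\phi_v>0\}$ of distinct siblings are disjoint. If $v$ is a child of a node $w$ of depth $i\ge1$, then $\phi_w=\varrho_i$ on $\{\phi_v>0\}$, because $2\varrho_{i+1}+\varrho_i/2\le\varrho_i$. Thus the nodes with $\phi_v(x)>0$ lie on a single path, and (2.10) gives $Pg(x,\cdot)\le1$. Also $g\le2\varrho_1\le s$.

We check that $g(\cdot,y)$ is 1-Lipschitz for $d$. Let $Q_v$ be the part of the sum belonging to a node $v$ of depth $i$ and its descendants. We show, by induction from the leaves, that $Q_v$ is 1-Lipschitz and at most $(2\varrho_i-d(\cdot,x_v))_+$. Let $\Sigma$ be the sum of the functions $Q_{v'}$ over the children $v'$ of $v$, with $\Sigma=0$ for a leaf. These functions are positive on disjoint sets, so $\Sigma$ is their maximum. Hence $\Sigma$ is 1-Lipschitz and at most $(\varrho_i-d(\cdot,x_v))_+$. Now $Q_v$ equals either $\Sigma$ or
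$$\phi_v+\Sigma=\min\{\varrho_i+\Sigma,\ (2\varrho_i-d(\cdot,x_v))_+\},$$
which completes the induction. Finally, $g(\cdot,y)$ is the maximum of the functions $Q_v$ of depth one.

Suppose that $g(x,y)>0$. Then $y\in V$, and some node $v$ with a sibling $v'$ satisfies $d(x,x_v)<d(x_{v'},x_v)$. This implies $\|x-x_v\|<\|x_{v'}-x_v\|\le2\gamma$. Hence $\|x-y\|\le4\gamma$.

*Step 4: the fluctuation of $g$.* For $p_w>0$ put $\xi_{w,l}=\sum_{j=1}^n\epsilon_w(X_j)1_{V_{w,l}}(X_j)$. Let $v(w)$ be the child labelled by the signs of the $\xi_{w,l}$, with zeros resolved by independent fair coins. If $p_w=0$, let $v(w)$ be any fixed child. Put $\Delta_w=(P_n-P)(S_{v(w)})$. For $p_w>0$,
$$\Delta_w=\frac12(P_n-P)(V_w)+\frac1{2n}\sum_l|\xi_{w,l}|.$$
With $\lambda=np_w/k_w$ we have $\mathbb E\xi_{w,l}^2=\lambda$ and $\mathbb E\xi_{w,l}^4\le\lambda+3\lambda^2$. Hölder's inequality gives
$$\mathbb E|\xi_{w,l}|\ge\frac\lambda{\sqrt{1+3\lambda}}\ge\frac12\min\{\lambda,\sqrt\lambda\}.$$
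Therefore, for all internal nodes,
$$\mathbb E\Delta_w\ge\frac14\min\Big\{p_w,\sqrt{\frac{p_wk_w}n}\Big\}.\tag{2.11}$$

Start at the root and move from $w$ to $v(w)$ until a leaf is reached. If $x^*$ is the point of that leaf, then
$$(P_n-P)g(x^*,\cdot)=\sum_{w\text{ visited}}r_w\Delta_w.$$
Condition on the cells of $\mathcal G$ that contain the observations. The signs and coins of different nodes are then independent, and $v(w)$ is uniform among the children whenever $p_w>0$. So the event that $w$ is visited is conditionally independent of $\Delta_w$, and its conditional probability is constant. It is therefore independent of $\Delta_w$. It follows that $\mathbb E(P_n-P)g(x^*,\cdot)$ is an average of the branch sums $\sum r_w\mathbb E\Delta_w$. By (2.10) and (2.11),
$$\mathbb E\sup_{x\in C}(P_n-P)g(x,\cdot)\ge c\min\{1,R_n(K)\}-O\big(\sqrt{s/n}\big).\tag{2.12}$$

*Step 5: normalization.* Put
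$$m(x)=\frac{f_0}4\int g(x,y)\mu(dy),\qquad\delta(x,y)=\frac{f_0}4g(x,y)+(1-m(x))\kappa(x,y).$$
Since $\mu\le(2/f_0)P$ on $V$, we have $0\le m\le1/2$ and $|m(x)-m(x')|\le128\,d(x,x')/K$. Thus $\delta$ is nonnegative, has integral one for $x\in C$, and has support radius at most $4\gamma$. For large $n$, $\delta\le s/4+b_\gamma\le s$. By (2.1) and (2.7), the Lipschitz constant of $\delta(\cdot,y)$ for $d$ is at most
$$\frac14+\frac{128b_\gamma}K+\frac{b_\gamma}{\min\{s,\omega_n(1)\}},$$
which is at most one for large $n$. This gives (G3) and (G4). The lower bound follows from (2.8) and (2.12). ∎

**Lemma 4.** *Suppose that $\mu$ has no atoms and $f_0>0$. Let $\rho_n>0$ satisfy $\sqrt{s_n/n}=o(\rho_n)$, and put*
$$\Lambda^*=\limsup_{K\to\infty}\limsup_{n\to\infty}\frac{\min\{1,R_n(K)\}}{\rho_n}.$$
*There is a localized delta sequence, with $\int\delta_n(x,y)\mu(dy)=1$ on $C$ for large $n$, such that*
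$$\limsup_{n\to\infty}\mathbb P(Z_n>\lambda\rho_n)=1\qquad\text{for every }\lambda<c_2f_0\Lambda^*.$$

**Proof.** Take small numbers $\gamma_l\downarrow0$ and real numbers $\lambda_l<\Lambda^*$ increasing to $\Lambda^*$. Choose $K_l\ge K_{\gamma_l}$ with $\limsup_n\min\{1,R_n(K_l)\}/\rho_n>\lambda_l$. Then choose $n_1<n_2<\cdots$ so that Lemma 3, applied with $(\gamma_l,K_l)$, provides a kernel for every $n\ge n_l$, and the kernel for $n=n_l$ satisfies $\mathbb EZ_{n_l}\ge cf_0\lambda_l\rho_{n_l}$.

Use these kernels for $n_l\le n<n_{l+1}$, and put $\delta_n=0$ for $n<n_1$. Then $D_n\to0$ and (G2)–(G5) hold.

For large $n$ and $x\in C$, the variance of $\delta_n(x,X_1)$ is at most $4Ms_n$. Apply (2.2) with $t=\rho_n\sqrt{n/s_n}\to\infty$. Both $\sqrt{s_nt/n}$ and $s_nt/n$ are $o(\rho_n)$. Hence $Z_{n_l}\ge\frac12\mathbb EZ_{n_l}-o(\rho_{n_l})$ with probability tending to one. ∎

## 3 Main results

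We first settle the question of uniform consistency. Condition (G1) and the assumptions on $s_n$ and $\omega_n$ remain in force.

**Theorem 1.** *(a) If (H) holds, then for every delta sequence of type $(s_n,\omega_n)$,*
$$\lim_{n\to\infty}\sup_{x\in C}|f_n(x)-f(x)|=0\quad\text{a.s.}$$

*(b) Suppose that $\mu$ has no atoms and $f>0$ on $C$. If (H) fails, there is a localized delta sequence of type $(s_n,\omega_n)$ for which $\sup_{x\in C}|f_n(x)-f(x)|$ does not tend to zero, even in probability.*

**Proof.** The bias is handled as in Prakasa Rao (2010). With $\varepsilon$ and $\gamma$ as in (G1), and $x\in C$,
$$|\mathbb Ef_n(x)-f(x)|\le\varepsilon\int_{B(x,\gamma)}\delta_n(x,\cdot)\,d\mu+M\Big|\int_{B(x,\gamma)}\delta_n(x,\cdot)\,d\mu-1\Big|+\sup_{\|y-x\|>\gamma}\delta_n(x,y).$$
By (G2) and (G5), every delta sequence therefore satisfies
$$\sup_{x\in C}|\mathbb Ef_n(x)-f(x)|\to0.\tag{3.1}$$

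(a) Let $0<\eta<1$ and $K\ge2/\eta$. Since $u_\nu(x,\cdot)$ is nonincreasing,
$$\frac{\eta K}2\,u_\nu(x,\eta K)\le\int_{\eta K/2}^{s_n}u_\nu(x,r)\,dr.$$
Splitting the integral that defines $J_n(K)$ at $\eta K$, we obtain
$$J_n(K)\le\eta+\sqrt{2I_n(\eta K/2)/\eta}.$$
Thus (H) implies $\lim_K\limsup_n\{R_n(K)+I_n(K)\}=0$.

Fix $\varepsilon>0$ and put $g_n=(\delta_n-\varepsilon)_+$. By (G5) the support radii of $g_n$ tend to zero, so Lemma 1 applies. Let $Z_n'=\sup_{x\in C}|(P_n-P)g_n(x,\cdot)|$. Letting $n\to\infty$ and then $K\to\infty$ in Lemma 1 gives $\mathbb EZ_n'\to0$.

Now use (2.2) with $\sigma^2=4Ms_n$ and $t=2\log n$. Since $s_n\log n/n\to0$, the Borel–Cantelli lemma gives $Z_n'\to0$ a.s. Because $0\le\delta_n-g_n\le\varepsilon$, we have $Z_n\le Z_n'+\varepsilon$. Hence $Z_n\to0$ a.s., and (3.1) completes the proof of (a).

(b) If (H) fails, then $\Lambda^*>0$ in Lemma 4 with $\rho_n=1$. For the sequence constructed there, $Z_n$ does not tend to zero in probability. The assertion follows from (3.1). ∎

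We turn to rates. As in Theorem 2 of Prakasa Rao (2010), the supports are now assumed to shrink.

**Theorem 2.** *Let $\rho_n\to0$ be positive numbers with $\sqrt{s_n/n}=o(\rho_n)$, and put*
$$\Lambda=\limsup_{K\to\infty}\limsup_{n\to\infty}\frac{R_n(K)}{\rho_n}\in[0,\infty].$$

*(a) Every localized delta sequence of type $(s_n,\omega_n)$ satisfies*
$$\limsup_n\frac{\mathbb EZ_n}{\rho_n}\le c_1\sqrt M\,\Lambda.$$
*If $\Lambda<\infty$, then $Z_n=O(\rho_n+\sqrt{s_n\log n/n})$ a.s. Suppose in addition that $\sup_{x\in C}|\int\delta_n(x,\cdot)d\mu-1|=O(D_n)$ and that, for some $L$, $|f(x)-f(y)|\le L\|x-y\|$ for $x\in C$, $y\in E$. Then*
$$\sup_{x\in C}|f_n(x)-f(x)|=O\Big(D_n+\rho_n+\sqrt{\frac{s_n\log n}n}\Big)\quad\text{a.s.}\tag{3.2}$$

*(b) Suppose that $\mu$ has no atoms and $f>0$ on $C$. Then some localized delta sequence of type $(s_n,\omega_n)$, with integrals equal to one on $C$ for large $n$, satisfies*
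$$\limsup_n\frac{\mathbb EZ_n}{\rho_n}\ge c_2f_0\Lambda\qquad\text{and}\qquad\limsup_n\frac{Z_n}{\rho_n}\ge c_2f_0\Lambda\quad\text{a.s.}$$
*Under these two assumptions, therefore, $\mathbb EZ_n=O(\rho_n)$ for all localized delta sequences of this type if and only if $\Lambda<\infty$. When $\rho_n\ge\sqrt{s_n\log n/n}$, the same equivalence holds for the property $Z_n=O(\rho_n)$ a.s.*

**Proof.** (a) We may assume $\Lambda<\infty$. For each large $K$ we then have $R_n(K)=O(\rho_n)$, and so $I_n(K)\le R_n(K)^2=o(\rho_n)$. Apply Lemma 1 to $\delta_n$, divide by $\rho_n$, and let $n\to\infty$ and then $K\to\infty$. This gives the bound on $\mathbb EZ_n$.

The almost sure bound follows from (2.2) with $\sigma^2=4Ms_n$ and $t=2\log n$, and the Borel–Cantelli lemma. Finally,
$$|\mathbb Ef_n(x)-f(x)|\le LD_n\int\delta_n(x,\cdot)\,d\mu+M\Big|\int\delta_n(x,\cdot)\,d\mu-1\Big|=O(D_n)$$
uniformly on $C$, which proves (3.2).

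(b) Since $1/\rho_n\to\infty$, we have $\Lambda^*=\Lambda$. Take the sequence of Lemma 4 and let $\lambda<c_2f_0\Lambda$. Then $\limsup_n\mathbb P(Z_n>\lambda\rho_n)=1$. Hence $\limsup_n\mathbb EZ_n/\rho_n\ge\lambda$, and by Fatou's lemma the event $Z_n>\lambda\rho_n$ occurs infinitely often with probability one. Let $\lambda$ increase to $c_2f_0\Lambda$ along a sequence. ∎

Let $N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, centered in $C$, that cover $C$. For the usual infinite dimensional smoothness classes, $\log N(\varepsilon)$ grows like a power of $1/\varepsilon$, and the two theorems become explicit.

**Corollary.** *Suppose that $\mu$ has no atoms and $f>0$ on $C$. Let $\omega_n(t)=L_nt^\beta$ with $0<\beta\le1$ and $L_n\ge s_n$. Suppose that $\log N(\varepsilon)\asymp\varepsilon^{-a}$ as $\varepsilon\to0$, for some $a>0$, and put $q=a/\beta$.*

*(i) For $q\ne1$, all delta sequences of type $(s_n,\omega_n)$ give uniformly strongly consistent estimators on $C$ if and only if*
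$$L_n^qs_n^{1-q}=o(n)\quad\text{when }q<1,\qquad\qquad L_n^q=O(n)\quad\text{when }q>1.$$

*(ii) Let $q\notin\{1,2\}$. If $q<1$, assume $L_n/s_n\to\infty$ and put $\rho_n=(L_n^qs_n^{1-q}/n)^{1/2}$. If $q>1$, put $\rho_n=(L_n^q/n)^{1/\max\{2,q\}}$. Suppose that $\rho_n\to0$. Then $\mathbb EZ_n=O(\rho_n)$ for all localized delta sequences of this type, and this statement becomes false if $\rho_n$ is replaced by any sequence that is $o(\rho_n)$.*

**Proof.** For $r<s_n$, a $d_n$-ball of radius $r$ is a norm ball of radius $(r/L_n)^{1/\beta}\le1$. Mix the uniform measures on minimal $2^{-j}$-nets of $C$ with weights $2^{-j}$, $j\ge1$. This gives a measure $\nu$ and a constant $b_1$ with
$$u_\nu(x,r)\le b_1(L_n/r)^q,\qquad x\in C,\ 0<r<s_n.\tag{3.3}$$
In the other direction, there are $N(2\varepsilon)$ disjoint balls of radius $\varepsilon$ centered in $C$. So there are $b_2>0$ and $\varepsilon_0\in(0,1)$ such that, for every $\nu$ and every $0<r\le\varepsilon_0s_n$,
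$$u_\nu(x,r)\ge b_2(L_n/r)^q\quad\text{for some }x\in C.\tag{3.4}$$

In the following estimates $K$ is fixed, $n$ is large, and the implied constants do not depend on $K$. Integrate (3.3), and use (3.4) with $r=\varepsilon_0s_n$ if $q<1$ and with $r=2K$ if $q>1$. Since $u_\nu(x,\cdot)$ is nonincreasing, we obtain
$$I_n(K)\asymp\frac{L_n^qs_n^{1-q}}n\quad(q<1),\qquad I_n(K)\asymp\frac{L_n^qK^{1-q}}n\quad(q>1).$$
Part (i) now follows from Theorem 1.

If $q<2$, then (3.3) bounds $J_n(K)$ by a constant times $(L_n^qK^{1-q}/n)^{1/2}$. If $q>2$, put $r_0=L_n(K/n)^{1/q}$, which tends to zero. Splitting the integral at $r_0$ for the upper bound, and using (3.4) at $r_0$ for the lower bound, gives $J_n(K)\asymp r_0/K$. Hence
$$R_n(K)\asymp\rho_n\quad(q<1),\qquad R_n(K)\asymp K^{(1-q)/\max\{2,q\}}\rho_n\quad(q>1,\ q\ne2).$$
In each case $\sqrt{s_n/n}=o(\rho_n)$ and $\Lambda<\infty$, so Theorem 2(a) applies. If $0<\rho_n'=o(\rho_n)$, apply Theorem 2(b) to the larger sequence $\rho_n'+(\rho_n\sqrt{s_n/n})^{1/2}$, for which $\Lambda=\infty$. ∎

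**Remarks 1.** Theorems 1 and 2 contain the two theorems of Prakasa Rao (2010). In his notation the kernel has an index $m$ with $n^p\le m\le n$, the bound $c_0s_m$, and a modulus proportional to $s_m^{\beta_2}t^{\beta_1}$. After indexing by $n$, this is a delta sequence in our sense. We may suppose $\beta_1\le1$, since otherwise the kernel does not depend on $x$.

His condition (G6) asks that $C$ be covered by $n^\alpha$ balls of radius $r_n$, where
$$r_n^{\beta_1}<s_m^{-\beta_2}(s_m\log m/m)^{1/2}.$$
For large $n$ the right side is at most $(\log m/m)^{\min\{\beta_2,1/2\}}$. Thus $r_n$ is bounded by a negative power of $n$, and $\log N(\varepsilon)=O(\log(1/\varepsilon))$.

The mixture of nets used in the Corollary then bounds $R_n(K)$, for large $n$, by $\sqrt{s_m\log n/n}$ times a constant independent of $K$. So (H) holds, and (3.2) gives his rate with $\sqrt{s_m\log n/n}$ in place of $\sqrt{s_m\log m/m}$.

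**Remarks 2.** In the setting of the Corollary, a proof by a single net and Bernstein's inequality needs a mesh $\varepsilon_n$ with $L_n\varepsilon_n^\beta\to0$ and $s_n\log N(\varepsilon_n)=o(n)$. Even with the best mesh, it therefore needs $s_nL_n^q=o(n)$. The exact condition gains the factor $s_n^{\min\{q,1\}}$.

The entropy assumption of Ferraty, Laksaci, Tadj and Vieu (2010) implies $\log N((\log n)/n)=O(n/\log n)$, and hence $\log N(\varepsilon)=O(1/\varepsilon)$. To see what this excludes, let $\mu$ be the Wiener measure on the space $C_0[0,1]$ of continuous functions vanishing at zero, with the supremum norm. By Anderson's inequality and the classical small ball estimate, every ball of radius $\varepsilon$ has measure at most $(4/\pi)\exp\{-\pi^2/(8\varepsilon^2)\}$. A set satisfying that entropy assumption, or (G6), is therefore a null set. With probability one it contains no observation.

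In contrast, let $0<\eta<1/2$ and
$$C=\{x\in C_0[0,1]:|x(t)-x(t')|\le b|t-t'|^\eta\text{ for all }t,t'\}.$$
Then $P(C)\to1$ as $b\to\infty$. For this set $a=1/\eta$ [Kolmogorov and Tikhomirov (1961)]. Under the assumptions of the Corollary, all delta sequence estimators are uniformly strongly consistent on $C$ exactly when $L_n=O(n^{\eta\beta})$.

**Remarks 3.** Covering numbers cannot decide whether (H) holds. Put $N_j=2^{2^j}$, $Q_0=1$ and $Q_j=N_1\cdots N_j$. We define two compact metric spaces.

The space $C_1$ is $\prod_{j\ge1}\{1,\dots,N_j\}$. Two sequences are at distance $2^{-j}$ if they first differ in coordinate $j$.

The space $C_2$ consists of a point $o$ of size zero and, for each $j\ge1$, of $Q_j-Q_{j-1}$ points of size $2^{-j}$. The distance between two distinct points is the larger of their sizes.

In both spaces $N(\varepsilon)=Q_j$ for $2^{-j-1}\le\varepsilon<2^{-j}$, and $N(\varepsilon)=1$ for $\varepsilon\ge1/2$. By the Banach–Mazur theorem both embed isometrically in $C_0[0,1]$. Let $\mu$ be the Wiener measure, $f\equiv1$, $s_n=\sqrt n$ and $\omega_n(t)=L_nt$, with $L_n=n/\log n$ for $n\ge2$.

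Given a probability measure $\nu$ on $C_1$, choose the coordinates of $x$ successively so that the cylinder of length $j$ around $x$ has mass at most $1/Q_j$, for every $j$. For large $n$ and all $r<s_n$, this gives $u_\nu(x,r)\ge L_n(\log2)/(2r)$. Hence
$$I_n(K)\ge\frac{\log2}{2\log n}\log\frac{\sqrt n}K\longrightarrow\frac{\log2}4,$$
and (H) fails for $C_1$.

On $C_2$, put mass $1/2$ at $o$ and spread mass $2^{-j-1}$ evenly over the points of size $2^{-j}$. For such a point $x$ we have $u_\nu(x,r)\le3\cdot2^j$ for all $r$, and $u_\nu(x,r)\le1$ for $r\ge L_n2^{-j}$. Also $u_\nu(o,r)\le1$. Hence $I_n(K)\le(3L_n+s_n)/n\to0$, and (H) holds for $C_2$.

By Theorem 1, every delta sequence estimator of this type is uniformly strongly consistent on $C_2$, while some fail on $C_1$. The two sets have the same covering number at every radius.
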